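# Trading Gale–Hoffman inequalities for auxiliary variables

Claude

*Autonomous unpublished manuscript*

We ask how many auxiliary variables $k$ are needed to describe, with $N$ linear inequalities, the feasible pairs (external flow, capacities) of a connected simple network with $n$ nodes. Tearing the network into small parts minimizes $k+n$ up to a factor $O(\log\log N)$, and up to a factor 4 if the network is bipartite, at the price of multiplying $N$ by $O(n^2\log^2 N)$. For complete networks the least $k$ is asymptotic to $n^2/\log_2(N/n^2)$, provided this logarithm tends to infinity and is $o(n)$. For planar networks its worst-case order is $n/\sqrt{\log N}$, for $n^2\le N\le 2^{\gamma n}$ and a small constant $\gamma>0$.

*Key words:* Gale–Hoffman inequalities, feasible flow, extended formulation, auxiliary variables, projection.

&nbsp;

Feasibility in a capacitated network can be expressed in two classical ways. One may keep a variable for the flow on each arc, and then two inequalities per arc are enough. Or one may eliminate all these variables and be left with the inequalities of Gale [5] and Hoffman [8], one for each set of nodes. Wallace and Wets [13] determined which of those are redundant when both the external flow and the capacities are variables, and exponentially many can remain. This paper is about the ground between the two descriptions. If only $N$ inequalities are allowed, how many auxiliary variables must be kept? The variables may be chosen in any way and need not represent flows. We prove a lower bound that holds for every such choice, and compare it, network by network, with an elementary construction.

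The theory of extended formulations [14, 3] mostly bounds the number of inequalities and leaves the number of variables free. For our polyhedron the flow formulation is already short. Related trade-offs have been studied for generic polytopes [11], for integer variables [7] and for Boolean encodings of parity [2]. The only earlier bound we know that applies here comes from counting facets. A facet of a projection along $k$ variables is determined by at most $k+1$ of the inequalities, so there are at most $N^{k+1}$ facets. For a network with $n$ nodes this cannot give more than about $k\ge n/\log N$. We shall obtain $n^2/\log N$ for complete networks, $n/\sqrt{\log N}$ for grids, and a constant fraction of all the flow variables for random regular networks of degree at least 20, in each case as long as $N$ is subexponential.

Let $[V,\mathcal A]$ be a directed network with $n\ge2$ nodes and $m$ arcs. Connectedness, degrees and colorings refer to the underlying undirected graph, which is assumed to be connected and simple. (Lower bounds pass to networks with parallel or opposite arcs by fixing the surplus capacities at zero.) Logarithms are to base 2, and $e_i$, $e_a$ are unit vectors. For an arc $a=(i,j)$ put $\partial a:=e_i-e_j$. The feasible pairs (external flow, capacities) form the cone

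$$P:=\Big\{(f,c)\in\mathbb R^{V}\times\mathbb R^{\mathcal A}\ \Big|\ f=\sum_a\varphi_a\,\partial a\ \text{ for some }0\le\varphi\le c\Big\}.$$

For $Y\subset V$, let $\vec Y$ be the set of arcs leaving $Y$, and $\delta(Y)$ the *cut* consisting of the arcs that leave or enter $Y$. The vector $\chi^Y\in\mathbb R^{\mathcal A}$ is $1$ on the leaving arcs, $-1$ on the entering arcs and $0$ elsewhere. We write $f(Y)$ and $c(\vec Y)$ for sums of coordinates.

**Gale–Hoffman lemma.** *A pair $(f,c)$ belongs to $P$ if and only if $c\ge0$, $f(V)=0$, and $f(Y)\le c(\vec Y)$ for all $Y\subset V$.* □

A *description* of $P$ with $k$ auxiliary variables is a system of $N$ linear inequalities and any number of linear equations in $(f,c,y)$, $y\in\mathbb R^k$, whose solution set projects onto $P$. Let $k(N)$ be the least $k$ for which at most $N$ inequalities suffice. The flow formulation gives $k(2m)\le m-n+1$. When capacities are to be chosen against random external flow, as in [12, 13], each scenario needs its own copy of $y$. So $k(N)$ is the number of recourse variables per scenario.

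Our lower bounds for $P$ hold under a weaker hypothesis. Call a system a *loose description* if its projection $P'$ contains $P$ and there is a finite $\alpha\ge 1$ such that $(f,\alpha c)\in P$ for all $(f,c)\in P'$. The value of $\alpha$ will play no role.

The elementary construction is to *tear* the network, to borrow Kron's word [10]. Partition $\mathcal A$ into connected parts $B$, each meeting $n(B)\le s$ nodes. Then $(f,c)$ is feasible exactly when $f=\sum_B f^B$, where each $f^B$ is feasible for the subnetwork $B$. The last condition can be written with the Gale–Hoffman inequalities of $B$. Each $f^B$ has $n(B)-1$ degrees of freedom, and the equation $f=\sum_Bf^B$ removes $n-1$ of the total.

For $A\subset\mathcal A$ and $s\ge2$, let

$$\tau_s(A):=\min\sum_B\big(n(B)-1\big),$$

the minimum being over the partitions of $A$ into connected parts with at most $s$ nodes each. Put $\tau_s:=\tau_s(\mathcal A)$. Tearing yields a description with

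$$k+n-1=\tau_s,\qquad N\le m2^s. \tag{1}$$

The function $\tau_s(\cdot)$ is monotone, since parts can be intersected with a subset and split into components. It is therefore also subadditive, and $\tau_s(A)\le|A|$.

**Theorem 1 (near-optimality of tearing).** *Suppose that $P$ has a description, possibly loose, with $k$ auxiliary variables and $N$ inequalities. Let $s\ge2$ be an integer with $2^s\ge s^2N$. Then*

(a) *$\tau_s\le 2t(k+n)+2^{-t}m$ for every integer $t\ge0$;*

(b) *$\tau_s\le(2\log s+3)(k+n)$;*

(c) *$\tau_s<4p(k+n)$ if the nodes can be properly colored with $2^p$ colors, $p$ an integer.*

For the least admissible $s$, the description (1) has $O(mN\log^2N)$ inequalities and the factor in (b) is $O(\log\log N)$. Part (a) gives a criterion with no such loss. Along a sequence of networks with $m/n\to\infty$, there are descriptions with $o(m)$ auxiliary variables and polynomially many inequalities if and only if $\tau_s=o(m)$ for some $s=O(\log n)$.

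The proof rests on two lemmas, in which a loose description with parameters $k$ and $N$ is fixed. The first applies Yannakakis's idea [14] of evaluating the inequalities at lifts of the extreme rays, while keeping track of the dimension.

**Lemma 1 (decomposition of cuts).** *There are a subspace $W\subset\mathbb R^{\mathcal A}$ with $\dim W\le k+n-1$ and vectors $x^1,\dots,x^N\in W$ such that, for every $Y\subset V$, the vector $\chi^Y$ is a linear combination of those $x^j$ whose support lies in $\delta(Y)$.*

**Proof.** Setting all constant terms to zero replaces the solution set and its projection $P'$ by their recession cones. Since $P'$ lies between the closed cones $P$ and $\{(f,c)\mid(f,\alpha c)\in P\}$, so does its recession cone. We may thus assume that the solution set is

$$Q=\{z\in L\mid \ell_j(z)\ge0,\ j=1,\dots,N\},$$

with $L$ a subspace and the $\ell_j$ linear.

For each arc $a$, choose $z_a^0,z_a^1\in Q$ projecting to $(0,e_a)$ and $(\partial a,e_a)$ respectively. The differences $z^0_a-z^1_a$ lie in the space $\{(f,0,y)\mid f(V)=0\}$, which has dimension $k+n-1$. Let $W$ consist of the vectors $\big(\ell(z^0_a-z^1_a)\big)_{a\in\mathcal A}$, with $\ell$ ranging over all linear functionals. Then $\dim W\le k+n-1$. Let $x^j$ be the vector obtained from $\ell_j$.

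Given $Y$, the functional $g(f,c,y):=\alpha c(\vec Y)-f(Y)$ is nonnegative on $Q$. By Farkas' lemma, $g=\sum_j\lambda_j\ell_j$ on $L$ for some $\lambda\ge0$. Evaluating at $z^0_a-z^1_a$ gives $\chi^Y=\sum_j\lambda_jx^j$. If $a\notin\delta(Y)$, then $g(z^0_a)=g(z^1_a)=0$. Every $\ell_j$ with $\lambda_j>0$ must then vanish at both points, and so $x^j_a=0$. □

The second lemma is the main step. It exhibits many independent vectors in $W$ by moving one node at a time across a cut. The average over a random order of the nodes is the device of the Caro–Wei proof of Turán's theorem; see [1]. We write $d_B(v)$ for the number of arcs of $B$ at the node $v$.

**Lemma 2 (pieces of a random cut).** *Let $s\ge2$ be an integer and put $\varepsilon:=\frac14(s+1)^22^{-s}N$. With each $Y\subset V$ one can associate disjoint connected subsets $B$ of $\delta(Y)$, its pieces, each meeting at most $s$ nodes, so that the following holds for uniformly random $Y$. The expected number of arcs of $\delta(Y)$ lying in no piece is at most $\varepsilon$, and*

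$$\mathbb E\sum_B\sum_{v\in V}\frac{d_B(v)}{d_B(v)+1}\le k+n-1. \tag{2}$$

**Proof.** Say that $j$ *fits* $Y$ if the support of $x^j$ lies in $\delta(Y)$. By Lemma 1, each $a\in\delta(Y)$ has $x^j_a\ne0$ for some $j$ that fits $Y$. Assign $a$ to the least such $j$, and let $A_j(Y)$ be the set of arcs assigned to $j$.

Fix $Y$ and a linear order $\prec$ of the nodes, and write $Y^v:=Y\,\triangle\,\{v\}$. Call a pair $(v,j)$ *active* if $A_j(Y^v)$ contains an arc joining $v$ to a later node, and choose one such arc $a(v,j)$. We claim that there are at most $\dim W$ active pairs.

Order the active pairs lexicographically, and form the square matrix whose entry in row $(v,j)$ and column $(v',j')$ is $x^j_{a(v',j')}$. Its diagonal entries are nonzero. Suppose that $(v,j)$ precedes $(v',j')$, and put $a:=a(v',j')$. Note that $j$ fits $Y^v$, because $(v,j)$ is active. There are two cases.

- If $v=v'$ and $j<j'$, then $x^j_a=0$, since otherwise $a$ would not have been assigned to $j'$.
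- If $v\prec v'$, then both ends of $a$ come after $v$. As $a$ meets $v'$ and belongs to $\delta(Y^{v'})$, it does not belong to $\delta(Y)$. As it does not meet $v$, it does not belong to $\delta(Y^v)$ either. Again $x^j_a=0$.

The matrix is therefore triangular and nonsingular. Its rows are obtained by selecting coordinates of vectors in $W$, which proves the claim.

Now let $\prec$ be uniformly random. If $A_j(Y^v)$ has $d$ arcs at $v$, then $(v,j)$ is active unless $v$ comes last among $d+1$ specified nodes. So it is active with probability $d/(d+1)$. Let $Y$ be uniformly random as well. For each fixed $v$ the set $Y^v$ is then uniformly random, and hence

$$\mathbb E\sum_j\sum_v\frac{d_{A_j(Y)}(v)}{d_{A_j(Y)}(v)+1}\le\dim W\le k+n-1.$$

Let $r_j$ be the number of arcs in a spanning forest of the support of $x^j$. Take as pieces the components of the sets $A_j(Y)$ with $r_j<s$. Each meets at most $r_j+1\le s$ nodes, and (2) follows from the last display.

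It remains to count the arcs assigned to indices with $r_j\ge s$. The arcs of a forest fall into $\delta(Y)$ independently, so $j$ fits $Y$ with probability at most $2^{-r_j}$. If $j$ fits any set at all, the support of $x^j$ is bipartite. Gluing its components at single nodes gives a simple bipartite graph on $r_j+1$ nodes, so it has at most $\frac14(r_j+1)^2$ arcs. Since $(r+1)^22^{-r}$ decreases for $r\ge2$, the expected number of these arcs is at most $\varepsilon$. □

**Proof of Theorem 1.** We first draw three consequences from Lemma 2, valid for every $s\ge2$. Each nonzero term in (2) is at least $\frac12$, and $\mathbb E|\delta(Y)|=m/2$. Hence

$$\mathbb E\sum_Bn(B)\le2(k+n-1),\qquad \mathbb E\sum_B|B|\ge\frac m2-\varepsilon. \tag{3}$$

A piece $B$ is bipartite, so the ends $u,v$ of any of its arcs satisfy $d_B(u)+d_B(v)\le s$. It follows that

$$\sum_v\frac{d_B(v)}{d_B(v)+1}=\sum_{(u,v)\in B}\Big(\frac1{d_B(u)+1}+\frac1{d_B(v)+1}\Big)\ge\frac{4|B|}{s+2}.$$

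With (2) and the second part of (3), this gives

$$k+n-1\ge\frac{2m-4\varepsilon}{s+2}. \tag{4}$$

Assume now that $2^s\ge s^2N$, so that $\varepsilon\le1$. Partition $\delta(Y)$ into its pieces and single arcs. By (3),

$$\mathbb E\,\tau_s(\delta(Y))\le2(k+n-1)+1<2(k+n). \tag{5}$$

To prove (a), take $t$ independent random sets $Y$. The expected number of arcs in none of their cuts is $2^{-t}m$. Subadditivity and (5) give the bound.

For (b), observe that (4) yields $2m\le(s+2)(k+n-1)+4\le2s(k+n)$. Apply (a) with $t=\lceil\log s\rceil$.

For (c), fix any $Z\subset V$. For every $Y$ we have $\delta(Z)\subset\delta(Y)\cup\delta(Y\triangle Z)$, and $Y\triangle Z$ is uniformly random when $Y$ is. So (5) gives $\tau_s(\delta(Z))<4(k+n)$. If the colors are written as strings of $p$ bits, then $\mathcal A$ is the union of $p$ cuts, one for each bit. □

For complete networks the argument loses nothing asymptotically, not even a constant factor.

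**Corollary 1 (complete networks).** *Suppose that every two nodes are joined by an arc. Let $n\to\infty$, and let $\sigma:=\log(N/m)$ satisfy $\sigma\to\infty$ and $\sigma=o(n)$. Then*

$$k(N)=(1+o(1))\,\frac{n^2}{\sigma}.$$

**Proof.** For the lower bound take $s=\lceil\sigma+3\log\sigma\rceil$ in (4). Then $\varepsilon\le\frac14(s+1)^2\sigma^{-3}m=o(m)$, while $2m\sim n^2$ and $n=o(n^2/\sigma)$.

For the upper bound use (1) with $s=\lfloor\sigma\rfloor$. It suffices to cover all pairs of nodes by sets of at most $s$ nodes, with each node in at most $(1+o(1))n/s$ of the sets. Let $q$ be the least prime with $q\ge n/s$. Since $n/s\to\infty$, we have $q\sim n/s$. Label the nodes by distinct pairs $(i,u)\in\{0,\dots,s-1\}\times\mathbb F_q$, and for $\beta,\beta'\in\mathbb F_q$ take the set of nodes with $u=\beta i+\beta'$. These sets have at most $s$ nodes each, and every node lies in $q$ of them. They cover all pairs of nodes whose first labels differ modulo $q$.

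The remaining pairs lie within the classes of nodes having the same first label modulo $q$. A class has at most $s+q$ nodes. Split it into $O(1+q/s)$ groups of at most $s/2$ nodes, and take all unions of one or two groups. Each node lies in $O(1+q/s)=o(q)$ of these further sets. □

If the network has no small dense subnetworks, there is much less to trade.

**Corollary 2 (locally sparse networks).** *Under the hypotheses of Theorem 1, suppose that every set of $h\le s$ nodes spans at most $\rho h$ arcs. Then $k\ge m/(4\rho)-n$. In particular, for each fixed $\Delta\ge20$ and almost every $\Delta$-regular graph, however oriented, a description of $P$ has at least $m/10$ auxiliary variables or $2^{\Omega(n)}$ inequalities.*

**Proof.** By (3), $m/2-1\le2\rho(k+n-1)$. A single arc shows that $\rho\ge\frac12$, so $m/2\le2\rho(k+n)$.

For each $\Delta\ge3$ there is an $\eta>0$ such that almost every $\Delta$-regular graph is connected and each of its sets of $h\le\eta n$ nodes has at least $(\Delta-\frac52)h$ boundary edges [9, Section 4.6]. Such a set spans at most $5h/4$ edges. Take $s=\lfloor\eta n\rfloor$. Either $N>2^s/s^2$, or $k\ge m/5-n\ge m/10$. □

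Theorem 1 controls $k+n$, and so it says little about networks in which $k$ can be much smaller than $n$. Planar networks are of this kind. For them we use a different argument, which extends the nonredundancy half of the criterion in [13] to descriptions with auxiliary variables.

**Theorem 2 (planar networks).** *There are absolute constants $C,\gamma>0$ with the following properties. For every planar network and every $N\ge4m$,*

$$k(N)\le\frac{Cn}{\sqrt{\log(N/m)}}.$$

*For the square grid with $n$ nodes, however oriented, and $2\le N\le2^{\gamma n}$,*

$$k(N)\ge\frac{\gamma n}{\sqrt{\log N}}.$$

**Proof.** By Frederickson's division theorem [4], the arcs of a planar network can be partitioned into regions meeting at most $s$ nodes each, so that the node counts of the regions add up to at most $n+O(n/\sqrt s)$. Hence $\tau_s\le n-1+O(n/\sqrt s)$. The upper bound follows from (1) with $s=\lfloor\log(N/m)\rfloor$.

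Now let the network be a grid of $R\times R$ squares, so that $n=(R+1)^2$. Given a description, take $W$ and the $x^j$ from Lemma 1. The *curl* of $x\in\mathbb R^{\mathcal A}$ on a square is the sum of $x$ around that square, with signs given by the directions of the arcs. The vectors with zero curl on all squares are the potential differences $a\mapsto\langle u,\partial a\rangle$, $u\in\mathbb R^V$. They form a space of dimension $n-1$, which is spanned by the $\chi^Y$ and so lies in $W$. The curls of the vectors in $W$ thus form a space of dimension at most $k$. Consequently there is a set $I$ of at most $k$ squares such that any vector of $W$ with zero curl on $I$ is a potential difference.

Suppose that $Y$ and $V\setminus Y$ are nonempty and connected, and that no arc of $\delta(Y)$ borders a square of $I$. Some nonzero $x^j$ has its support in $\delta(Y)$. Its curl vanishes on $I$, so it is a potential difference. The potential is constant on $Y$ and on $V\setminus Y$, and therefore $x^j$ is a multiple of $\chi^Y$. It follows that there are at most $N$ such cuts. Regard the squares as the vertices of the dual $R\times R$ grid. By planar duality, each simple cycle of that grid avoiding $I$ determines its own cut of this kind. So at most $N$ cycles avoid $I$.

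A grid with $h\times h$ vertices, $h\ge3$, has at least $2^{(h-2)\lfloor h/3\rfloor}$ simple cycles. To see this, number its rows of cells $1,\dots,h-1$. Select the first column of cells, the rows $1,4,7,\dots$, and any subset of the other cells in the rows $2,5,8,\dots$. The selected cells are connected through their sides, and so are the unselected cells together with the exterior. The boundary of the selection is thus a simple cycle.

Let $h\ge 3$ be the least integer with $(h-2)\lfloor h/3\rfloor>\log N$. Then $h=O(\sqrt{\log N})$, and $2h\le R$ if $\gamma$ is small enough. There are at least $R^2/(16h^2)$ disjoint blocks of $2h\times2h$ squares. A block containing at most $h$ squares of $I$ would have $h$ rows and $h$ columns free of $I$. These would contain a subdivided $h\times h$ grid, and with it more than $N$ cycles avoiding $I$. So every block contains more than $h$ squares of $I$, and $k\ge|I|\ge R^2/(16h)$. □

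Suppose next that the capacities are given, and that only the polytope $P_f$ of feasible external flows is to be described. The bounds for sparse networks carry over by the standard transformation of capacities into demands. Replace each arc $a=(i,j)$ by a new node $v_a$ and two arcs $(i,v_a)$, $(j,v_a)$ of capacity 1. For an external flow $g$ of the new network, put

$$c_a:=-g_{v_a},\qquad f_i:=g_i-\sum_{a\text{ enters }i}c_a .$$

If $g$ comes from flows $\varphi_a,\psi_a\ge 0$ on the two new arcs, then $c=\varphi+\psi$ and $f=\sum_a\varphi_a\partial a$. This invertible linear map therefore carries the cone generated by the new polytope $P_f$ onto the cone $P$ of the old network. Multiplying the constant terms in a description of $P_f$ by a new variable $\theta\ge0$ thus gives a description of $P$, with one more variable and one more inequality.

By Corollary 2, there are then unit-capacity networks with $n$ nodes and maximum degree 20 for which every description of $P_f$ has $\Omega(n)$ auxiliary variables or $2^{\Omega(n)}$ inequalities. In the same way, the lower bound of Theorem 2 holds for $P_f$ in these subdivided grids, with a smaller $\gamma$. Corollary 1 does not carry over. For a complete network with unit capacities, $P_f$ is a translate of the permutahedron, which Goemans [6] describes with $O(n\log n)$ variables and inequalities.

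**Implementation.** The proof of Theorem 1 is constructive. From a given description, the vectors $x^j$ are obtained by solving $2m$ linear feasibility problems. One then draws $t$ random sets $Y$ and lists their pieces. Arcs already used are deleted from each new piece, what is left is split into components, and every arc still unused at the end becomes a part by itself. For the resulting partition, the expected value of $\sum_B(n(B)-1)$ obeys the bound in (a).

The sizes involved can be seen on the complete network with 31 nodes and 465 arcs. The lines of the projective plane of order 5 tear it into 31 parts with six nodes each. Counting the constraints $c\ge0$ where they are needed, we get the following descriptions.

| Description | Auxiliary variables | Inequalities |
|---|---|---|
| Gale–Hoffman | 0 | $2^{31}+463$ |
| Tearing | 125 | 2387 |
| Arc flows | 435 | 930 |

For $N=2387$, counting facets shows only that $k\ge2$. Inequality (4) with $s=12$ shows that $k\ge30$.

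We do not know whether the factor $\log s$ in Theorem 1(b) is needed for networks of large chromatic number. Nor do we know a characterization of $k(N)$ itself, as opposed to $k(N)+n$, that is valid for every sparse network.
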